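# A Short Convergence Proof for the Fixed Point Approach to Nonlinear Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This note gives a short proof of Saigal's convergence theorem for the Eaves–Saigal algorithm on inequality constrained programs. The functions are assumed locally Lipschitz, and the maximum of the constraint functions is assumed to have bounded level sets and to be convex outside a bounded set. A comparison at a single vertex shows that every simplex generated meets one explicit bounded set. It follows that cluster points exist and are zeros of Merrill's mapping. For convex programs with a strictly feasible point, they are optimal.

## 1. Introduction

Our subject is the program

$$\min g_0(x) \tag{1.1}$$

$$g_i(x)\le 0,\qquad i=1,\dots,m, \tag{1.2}$$

where the $g_i:R^n\to R$ are locally Lipschitz. They may, for example, be convex or piecewise linear. Put $s=\max_{1\le i\le m}g_i$, write $\partial$ for Clarke's generalized gradient, and define

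$$
\ell(x)=\begin{cases}
\partial g_0(x) & \text{if } s(x)<0,\\
\operatorname{hull}\,(\partial g_0(x)\cup\partial s(x)) & \text{if } s(x)=0,\\
\partial s(x) & \text{if } s(x)>0.
\end{cases} \tag{1.3}
$$

This mapping is due to Merrill [3]; see also Mifflin [4]. A point $x$ is *stationary* if $0\in\ell(x)$. At a feasible point this is the Fritz John condition for the constraint $s\le0$.

Extending Merrill's work, Saigal [5] showed that the algorithm of Eaves and Saigal [2] computes a stationary point from any start, provided that $s$ has bounded level sets and is convex outside a bounded set. This is his Theorem 5.1. His Theorems 3.2 and 3.5 are its convex cases. (Numbers and remarks refer to the 1977 version of [5]. That version prints a sum in the middle line of (1.3). The appendix shows that our proof also covers labels taken from the sum, and that the conclusion must be stated with the hull.)

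Saigal's proof follows Merrill's scheme. It supposes that the algorithm fails, takes a sufficiently distant simplex, and separates all its labels strictly from the origin. The subgradient labels are estimated by translating the simplex into a fixed ball. The artificial labels $x-x_0$ need a second, angular estimate, valid only far away.

The translation is taken from that proof. What we add is the observation that it also handles the artificial labels, since $x-x_0$ is the gradient of $\frac12\|x-x_0\|^2$. A simplex whose labels surround the origin has a vertex whose label has nonnegative inner product with the translation vector, and that one vertex locates the simplex. The angular estimate, the choice of a distant simplex and the argument by contradiction all drop out, and the bound is explicit and uniform over the run. For the passage to the limit we use the familiar convex neighborhood argument from proofs of Kakutani's theorem, so no subsequences of weights or labels are extracted.

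Section 2 describes the algorithm, section 3 proves the theorem, and section 4 reads off the convex case. The appendix compares the statement with that of [5] and is not used in section 3.

## 2. The Algorithm

The material of this section is standard; see [2] and Todd [6]. Let $B(x,\rho)$ be the closed ball with center $x$ and radius $\rho$.

For a locally Lipschitz $f$, the set $\partial f(x)$ is nonempty, compact and convex. For each $\eta>0$,

$$\partial f(v)\subset\partial f(x)+B(0,\eta)\quad\text{for all } v \text{ near } x. \tag{2.1}$$

For convex $f$ it is the usual subdifferential. These facts are Propositions 2.1.2, 2.1.5 and 2.2.7 of Clarke [1]. For piecewise linear $f$, it is the hull of the gradients of the pieces meeting at $x$, as in [5].

The algorithm works in the triangulation $J_3$ of $R^n\times(0,\Delta]$. Call the last coordinate the *height*. The vertices have heights $\Delta2^{-j}$, $j\ge 0$, and every simplex lies between two consecutive such heights. A compact subset of $R^n\times(0,\Delta]$ meets only finitely many simplexes. A simplex with a vertex at height $t$ projects onto a subset of $R^n$ of diameter at most $ct$, where $c$ depends only on $n$.

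Choose $x_0\in R^n$ and put $r(x)=x-x_0$. The vertex $(v,t)$ is labeled by $r(v)$ if $t=\Delta$, and by an arbitrary fixed element of $\ell(v)$ otherwise. Writing $\ell(\sigma)=\bigcup_{v\in\sigma}\ell(v)$, we call a finite set $\sigma\subset R^n$

(a) *$\ell\cup r$-complete* if $0\in\operatorname{hull}(\ell(\sigma)\cup r(\sigma))$,

(b) *$\ell$-complete* if $0\in\operatorname{hull}\ell(\sigma)$.

An $n$-simplex is a *door* if the hull of its labels contains $(\eta,\eta^2,\dots,\eta^n)$ for all small $\eta>0$. That hull then contains $0$. By the lexicographic pivot rule of linear programming, an $(n+1)$-simplex has zero or two doors among its facets. There is exactly one door at height $\Delta$, and it is a facet of one $(n+1)$-simplex. Every other door is a facet of two. The algorithm enters by the top door and always leaves a simplex by its other door, so it passes through an infinite sequence of distinct doors.

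Let $\sigma_k\subset R^n$ be the set of projected vertices of the $k$-th door. Each $\sigma_k$ is $\ell\cup r$-complete and has diameter at most $c\Delta$. It is $\ell$-complete if the door has no vertex at height $\Delta$. A *cluster point of the run* is a cluster point of some sequence $x_k\in\operatorname{hull}\sigma_k$.

## 3. Constraints Convex Outside a Bounded Set

We make two assumptions.

**(A)** There is a bounded set $D$, possibly empty, such that

$$s(z)\ge s(x)+\langle y,z-x\rangle\qquad\text{for all } x,z\notin D \text{ and } y\in\partial s(x).$$

**(B)** The level sets $\{x:s(x)\le N\}$, $N\in R$, are bounded.

**Theorem 3.1:** Let $g_0,\dots,g_m$ be locally Lipschitz and let (A) and (B) hold. Then, for any $x_0$, any $\Delta>0$ and any choice of labels:

(i) the $\sigma_k$ lie in a bounded set;

(ii) their diameters tend to $0$, and all but finitely many are $\ell$-complete;

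(iii) the run has a cluster point, and every cluster point is stationary.

**Proof:**

(i) Fix a closed ball $B$ of radius $c\Delta$ disjoint from $D$. Put $N=\max\{0,\max_B s\}$ and $\rho=\max_{z\in B}\|z-x_0\|$. Since $\sigma_k$ has diameter at most $c\Delta$, it is enough to show that it meets the bounded set

$$K=D\ \cup\ \{x:s(x)\le N\}\ \cup\ B(x_0,\rho).$$

Choose $h$ with $\sigma_k+h\subset B$. By completeness, there are $v\in\sigma_k$ and $y\in\{r(v)\}\cup\ell(v)$ with $\langle y,h\rangle\ge0$.

If $y=v-x_0$, then

$$\|v-x_0\|\le\|v+h-x_0\|\le\rho .$$

If $y\in\ell(v)$, we may assume that $v\notin D$ and $s(v)>0$, as otherwise $v\in K$ already. Then $y\in\partial s(v)$, and (A) gives

$$s(v)\le s(v+h)\le N .$$

In both cases $v\in K$.

(ii) Let $C$ be a closed ball containing every $\sigma_k$. The doors are distinct, so for each $t>0$ only finitely many meet the compact set $C\times[t,\Delta]$. Their heights therefore tend to $0$, which gives both assertions.

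(iii) A cluster point exists by (i). Let $\bar x$ be one, and let $\eta>0$. If $s(\bar x)\ne0$, then $s$ has constant sign near $\bar x$. Hence, in each case of (1.3), it follows from (2.1) that the convex set $\ell(\bar x)+B(0,\eta)$ contains $\ell(v)$ for all $v$ in a neighborhood of $\bar x$. By (ii), that neighborhood contains an $\ell$-complete $\sigma_k$, so $0\in\ell(\bar x)+B(0,\eta)$. As $\eta$ is arbitrary and $\ell(\bar x)$ is closed, $0\in\ell(\bar x)$. ∎

The run can cross a plane of height $\Delta2^{-j}$ only through a door lying in it. Thus it also produces an $\ell$-complete simplex in each such plane with $j\ge1$.

## 4. Convex Case

When $s$ is convex, (A) holds with $D=\emptyset$. Also, (B) holds as soon as one nonempty level set is bounded. This classical fact is the case $D=\emptyset$ of Theorem A.1 in the appendix. It remains only to interpret stationarity, by the usual arguments.

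### 4.1 Unconstrained Case

Here the algorithm is run with $\ell=\partial g_0$.

**Theorem 4.1:** Let $g_0$ be convex with a nonempty bounded level set. Then the conclusions of Theorem 3.1 hold, and every cluster point minimizes $g_0$.

**Proof:**

Apply Theorem 3.1 with the single constraint function $s=g_0-\min g_0+1$. It is positive everywhere, so (1.3) reduces to $\ell=\partial g_0$, whose zeros are the minimizers of $g_0$. ∎

### 4.2 Constrained Case

**Theorem 4.2:** Let $g_0$ be locally Lipschitz, let $g_1,\dots,g_m$ be convex, and let $s$ have a nonempty bounded level set. Then the conclusions of Theorem 3.1 hold, and a cluster point $\bar x$ satisfies (1.2) unless (1.2) has no solution. If also $g_0$ is convex and $s$ is negative somewhere, then $\bar x$ solves (1.1-2).

**Proof:**

Theorem 3.1 applies, so $0\in\ell(\bar x)$. If $s(\bar x)>0$, then $\bar x$ minimizes $s$, and (1.2) has no solution.

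Now make the additional assumptions. If $s(\bar x)<0$, then $\bar x$ minimizes $g_0$. If $s(\bar x)=0$, then $(1-\theta)y+\theta y'=0$ for some $y\in\partial g_0(\bar x)$, $y'\in\partial s(\bar x)$ and $\theta\in[0,1]$. Here $\theta<1$, because $\bar x$ does not minimize $s$. For every feasible $z$,

$$(1-\theta)\,(g_0(z)-g_0(\bar x))\ \ge\ -\theta\langle y',z-\bar x\rangle\ \ge\ -\theta s(z)\ \ge\ 0. \qquad ∎$$

## APPENDIX

We check here that nothing in Saigal's theorem has been given up.

### The level set assumption

The proof of Theorem 5.1 in [5] assumes that one set $\{s\le N\}$ is bounded, where $N\ge s(a)$ for some $a\notin D$. Our proof likewise uses only one level set. In fact, (B) is no stronger than that assumption.

**Theorem A.1:** Let (A) hold, and let $\{x:s(x)\le s(a)\}$ be bounded for some $a\notin D$. Then (B) holds.

**Proof:**

Take a sphere $S$ centered at $a$ that strictly encloses both $D$ and this level set. Then $\gamma=\min_S s-s(a)>0$. For $u\in S$ and $y\in\partial s(u)$, (A) gives $\langle y,u-a\rangle\ge\gamma$. A second use of (A) gives $s(u+t(u-a))\ge s(a)+t\gamma$ for all $t\ge0$. Hence $s(x)\to\infty$ as $\|x\|\to\infty$. ∎

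A bounded level set through a point of $D$ would not suffice for convergence. Take $n=1$, $\Delta=1$, $x_0=\frac14$, $D=[\frac18,\frac38]$ and

$$s(x)=e^x-2\max\{0,\,1-|8x-2|\}.$$

Then (A) holds and $\{s\le s(x_0)\}\subset D$. The vertices at heights $1$ and $\frac12$ project to multiples of $\frac12$, where $\ell(v)=\{e^v\}$. So there is no door at height $\frac12$, and no $\sigma_k$ is $\ell$-complete.

### The mapping at $s(x)=0$

Formula (3.4) of [5] has $\partial g_0(x)+\partial s(x)$ where (1.3) has a hull. Every element of this sum is twice an element of the hull. Multiplying vectors by positive numbers does not affect whether their hull contains $0$. Thus a run labeled as in [5] has all the properties of the $\sigma_k$ listed in section 2, and Theorem 3.1 applies to it unchanged. Its doors below height $\Delta$ are complete for both mappings.

In the conclusion, however, the hull cannot be replaced by the sum. For $n=1$, $g_0(x)=2x$ and $s(x)=|x|-1$, the mapping defined with the sum takes only the values $-1,1,2,3$, and so has no zero. The mapping (1.3) has a zero at the solution $x=-1$.

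### The strictly feasible point

Theorem 3.1 needs no constraint qualification, but the last assertion of Theorem 4.2 does, with either mapping. Take $n=2$, $\Delta=1$ and

$$s(\xi_1,\xi_2)=\max\{|\xi_1|-1,\ |\xi_2-\tfrac13|\}.$$

The feasible set is $[-1,1]\times\{\frac13\}$. All vertices have dyadic coordinates, so $s>0$ at each of them and $g_0$ is never consulted. The same run therefore serves for $g_0=\xi_1$ and for $g_0=-\xi_1$, and no cluster point is optimal for both.
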